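\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title[A short proof for maximal copulas]{A short proof of the characterization of maximal copulas with given diagonal section}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Omladi\v{c} and \v{S}kulj determined the bivariate copulas that are maximal, or \emph{undominated}, in the pointwise order among those with a given diagonal section. They also showed that any two of them are ordered in opposite ways at some pair of mirror points. We give a short proof of both results. Its main step uses the volumes of just two rectangles, and it needs only one of the two copulas to be undominated. The same inequality determines the undominated copulas with a given section along the graph of any increasing homeomorphism of $[0,1]$. In that setting an extra condition appears where the section meets the Fr\'echet--Hoeffding upper bound.
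\end{abstract}
\maketitle

\section{Introduction}

By Sklar's theorem \cite{Skla}, the dependence between two continuously distributed random variables is described by a copula. Often only a part of this copula is known, such as its diagonal section $\delta(t)=C(t,t)$, and one asks how large the copula can be elsewhere. All copulas in this paper are bivariate.

Among the copulas with diagonal section $\delta$ there is a least one, the Bertino copula \cite{Bert,FrNe1}. There is also a greatest symmetric one, the diagonal copula $\min\{x,y,(\delta(x)+\delta(y))/2\}$ of Fredricks and Nelsen \cite{FrNe}. The pointwise supremum of the whole family was found by Kokol Bukov\v{s}ek et al.\ \cite{KoBuMoSt}, and by Ouyang et al.\ \cite{OuSuZh} when the diagonal is replaced by a track. It need not be a copula. Omladi\v{c} and \v{S}kulj \cite{OmSk} therefore studied the maximal elements of the family, which they call \emph{undominated}. Their main result \cite[Theorem 5.6 and Corollary 5.7]{OmSk} says that the undominated copulas with diagonal section $\delta$ are exactly the functions
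\[
C_\psi(x,y)=\min\{x,\;y,\;\psi(x)+\eta(y)\},
\]
where $\psi$ and $\eta=\delta-\psi$ are increasing, $1$-Lipschitz and vanish at $0$. Moreover, for distinct undominated $C_1$ and $C_2$ there are $u\ne v$ with
\begin{equation}\label{eq-mirror}
C_1(u,v)>C_2(u,v)\quad\text{and}\quad C_2(v,u)>C_1(v,u).
\end{equation}

Our purpose is to give a simpler proof of this result, stated below as Theorem \ref{thm-main}. The harder half is that every $C_\psi$ is undominated. The proof in \cite{OmSk}, the only one we know of, compares two members of the family $\{C_\psi\}$. It describes the curves that bound the regions where they differ from $\min\{x,y\}$, and it treats the fixed points of $\delta$ separately. It then bounds the width of both regions from below and chooses a partition finer than this width. We compare $C_\psi$ directly with an \emph{arbitrary} copula $D$ with the same diagonal section, and none of these steps is needed. The function $F(x,y)=D(x,y)-\psi(x)-\eta(y)$ gives non-negative volume to rectangles and vanishes on the diagonal. Hence
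\[
F(x,v)-F(x,u)\le F(u,v)\le -F(v,u)\qquad(x\le u\le v),
\]
and one explicit choice of $u$ and $v$ finishes the proof. The conclusion is also stronger: if $D$ exceeds $C_\psi$ anywhere, then \eqref{eq-mirror} holds with $C_1=D$ and $C_2=C_\psi$.

Section \ref{s-prelim} fixes the notation. Section \ref{s-tracks} shows that the functions $C_\psi$ are copulas and that every copula with the given section lies below one of them. Here we keep the construction of \cite{OmSk} and only shorten its verification. Section \ref{s-identity} contains the new argument and completes the proof. Section \ref{s-final} contains two supplements on general tracks. We reprove the equivalent descriptions of the functions $\psi$ in \cite[Theorem 5.1]{OmSk}, and we characterize the undominated copulas, for which \cite{OmSk} gives a necessary condition.

\section{Preliminaries}\label{s-prelim}

We write $\wedge$ for minimum and $\vee$ for maximum, and \emph{increasing} is meant in the weak sense. A function $F\colon[0,1]^2\to\mathbb R$ is \emph{$2$-increasing} if all rectangles have non-negative $F$-volume, that is, if
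\begin{equation}\tag{P}\label{eq-P}
t\mapsto F(t,v)-F(t,u)\ \text{ is increasing whenever } u\le v.
\end{equation}
This property is symmetric in the two coordinates. It is preserved by sums, by increasing substitutions in each variable, and by adding any function of the form $f(x)+g(y)$.

A \emph{copula} is a $2$-increasing function $C$ with $C(t,0)=C(0,t)=0$ and $C(t,1)=C(1,t)=t$. Equivalently, it is the joint distribution function of two random variables that are uniform on $[0,1]$. Every copula is increasing and $1$-Lipschitz in each variable and lies below the copula $M(x,y)=x\wedge y$; see \cite[Chapter 2]{Nels}.

A \emph{track function} is an increasing homeomorphism $\varphi$ of $[0,1]$, and its graph is a \emph{track}. Throughout, we fix such a $\varphi$ and a function $\delta\colon[0,1]\to[0,1]$ with $\delta(1)=1$ and $\delta(t)\le t\wedge\varphi(t)$. Let $\cC$ be the set, possibly empty, of copulas $C$ with \emph{track section} $C(t,\varphi(t))=\delta(t)$. A copula $C\in\cC$ is \emph{undominated} if $C\le D\in\cC$ implies $D=C$.

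\section{Dominating copulas for general tracks}\label{s-tracks}

Let $\psi\colon[0,1]\to\mathbb R$ satisfy $\psi(0)=0$. As in \cite{OmSk}, define $\eta$, $\xi$ and $\chi$ by
\[
\eta(\varphi(t))=\delta(t)-\psi(t),\qquad \xi(x)=x-\psi(x),\qquad \chi(y)=y-\eta(y).
\]
These functions also vanish at $0$. We call $\psi$ \emph{eligible}, and write $\psi\in\cE$, if $\psi,\eta,\xi,\chi$ are all increasing. This means that $\psi$ and $\eta$ are increasing and $1$-Lipschitz. Put
\begin{align}
C_\psi(x,y)&=\bigl(\psi(x)\wedge\chi(y)\bigr)+\bigl(\xi(x)\wedge\eta(y)\bigr),\label{eq-def}\\
\kappa(x,y)&=\psi(x)+\eta(y),\notag
\end{align}
and note that $\kappa(t,\varphi(t))=\delta(t)$.

Both propositions of this section are contained in \cite[Section 3]{OmSk}. Copulas of the form $M\wedge\kappa$ go back to Durante et al.\ \cite{DuMePaSe}; see also \cite[Proposition 3]{OuZh}.

\begin{proposition}\label{prop-copula}
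If $\psi\in\cE$, then $C_\psi=M\wedge\kappa$ and $C_\psi\in\cC$.
\end{proposition}

\begin{proof}
Adding the two minima in \eqref{eq-def} gives
\[
C_\psi(x,y)=\min\{x,\;y,\;\kappa(x,y),\;\xi(x)+\chi(y)\}.
\]
The last term can be dropped, since for $t=x\wedge\varphi^{-1}(y)$ we have
\[
\xi(x)+\chi(y)\ge\xi(t)+\chi(\varphi(t))=t+\varphi(t)-\delta(t)\ge t\vee\varphi(t)\ge x\wedge y.
\]
So $C_\psi=M\wedge\kappa$, and its track section is $\delta$. The function $\kappa$ is non-negative and $1$-Lipschitz in each variable, and $\kappa(1,1)=1$. Hence $\kappa\ge M$ on the boundary of the square, and $C_\psi$ has the boundary values of a copula. Finally, each summand in \eqref{eq-def} arises from $M$ by increasing substitutions, so $C_\psi$ is $2$-increasing.
\end{proof}

\begin{proposition}\label{prop-above}
For every $C\in\cC$ there is $\psi\in\cE$ with $C\le C_\psi$.
\end{proposition}

\begin{proof}
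Let $(X,Y)$ have distribution function $C$. Take any event $L$ with $\{Y<\varphi(X)\}\subseteq L\subseteq\{Y\le\varphi(X)\}$, and set
\[
\psi(x)=P(L\cap\{X\le x\}),\qquad \tilde\eta(y)=P(L^c\cap\{Y\le y\}).
\]
Since $X$ and $Y$ are uniform, both functions are increasing, $1$-Lipschitz and vanish at $0$. Clearly $C(x,y)\le\psi(x)+\tilde\eta(y)$. For $y=\varphi(x)$ this is an equality, because then $X\le x$ implies $Y\le y$ on $L$, and $Y\le y$ implies $X\le x$ on $L^c$. Thus $\tilde\eta=\eta$, so $\psi\in\cE$ and $C\le M\wedge\kappa=C_\psi$.
\end{proof}

\section{Undominated copulas for the identity track}\label{s-identity}

In this section $\varphi(t)=t$, so that $\delta=\psi+\eta$.

\begin{lemma}\label{lem-mirror}
Let $\varphi$ be the identity, $\psi\in\cE$ and $D\in\cC$. If $D(x,y)>C_\psi(x,y)$, then there are $u\neq v$ in the closed interval with endpoints $x$ and $y$ such that
\[
D(u,v)>C_\psi(u,v)\quad\text{and}\quad D(v,u)<C_\psi(v,u).
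\]
\end{lemma}

\begin{proof}
We have $x\ne y$. Exchanging the coordinates preserves $\cC$ and exchanges $\psi$ with $\eta$, so we may assume $x<y$. The function $F=D-\kappa$ is continuous, $2$-increasing and zero on the diagonal. From $x\wedge\kappa(x,y)<D(x,y)\le x$ we get $\kappa(x,y)<x$ and $F(x,y)>0$.

Let $v$ be the first point at which $F(x,\cdot)$ attains its maximum on $[x,y]$, and let $u=x\vee\delta(v)$. Then $x<v$ because $F(x,x)=0$, and
\[
\delta(v)=\kappa(v,v)\le\kappa(x,y)+(v-x)<v.
\]
So $x\le u<v$. The choice of $v$, followed by \eqref{eq-P} at $t=x,u,v$, gives
\begin{equation}\label{eq-chain}
0<F(x,v)-F(x,u)\le F(u,v)\le -F(v,u).
\end{equation}
At both $(u,v)$ and $(v,u)$ we have $\kappa\le\kappa(v,v)=\delta(v)\le u=M$. Hence $F=D-C_\psi$ at these two points, and \eqref{eq-chain} proves the claim.
\end{proof}

The last inequality in \eqref{eq-chain} is the familiar bound $D(u,v)+D(v,u)\le\delta(u)+\delta(v)$, which makes the diagonal copula of \cite{FrNe} the greatest symmetric member of $\cC$. The idea of looking for the mirror points where $C_\psi=\kappa$ comes from \cite[Lemma 5.5]{OmSk}.

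\begin{theorem}[Omladi\v{c} and \v{S}kulj]\label{thm-main}
Let $\varphi$ be the identity.
\begin{enumerate}[(a)]
\item The undominated copulas in $\cC$ are exactly the functions $C_\psi$ with $\psi\in\cE$. In particular, any two of these are equal or incomparable.
\item If $C_1\ne C_2$ are undominated copulas in $\cC$, then \eqref{eq-mirror} holds for some $u\ne v$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Propositions \ref{prop-copula} and \ref{prop-above}, an undominated copula lies below some $C_\psi\in\cC$, and so equals it. Conversely, let $\psi\in\cE$. By Lemma \ref{lem-mirror}, a copula in $\cC$ that is larger than $C_\psi$ at some point is smaller at another. So $C_\psi$ is undominated.

(b) Since $C_1$ is undominated, it exceeds $C_2$ at some point. By (a), $C_2=C_\psi$ for some $\psi\in\cE$. Apply Lemma \ref{lem-mirror} with $D=C_1$.
\end{proof}

\section{All undominated copulas with a given track section}\label{s-final}

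The proof of the main theorem is complete, and we return to an arbitrary track function $\varphi$. We first recover \cite[Theorem 5.1]{OmSk}. Write $\Delta f$ for the increment of $f$ over an interval. The positive and negative variations $V^\pm_{s,t}(f)$ are the suprema of $\sum\bigl((\pm\Delta f)\vee0\bigr)$ over all finite partitions of $[s,t]$. Put $\zeta(t)=t-\delta(t)$.

\begin{proposition}\label{prop-eligible}
For $\psi\colon[0,1]\to\mathbb R$ with $\psi(0)=0$, these conditions are equivalent:
\begin{enumerate}[(a)]
\item $\psi\in\cE$;
\item $V^-_{s,t}(\varphi-\delta)\le\psi(t)-\psi(s)\le t-s-V^+_{s,t}(\zeta)$ whenever $s\le t$;
\item the function $C_\psi$ of \eqref{eq-def} belongs to $\cC$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\chi\circ\varphi=\psi+\varphi-\delta$ and $\eta\circ\varphi=\xi-\zeta$, condition (a) says that
\[
\Delta\psi\ge\bigl(-\Delta(\varphi-\delta)\bigr)\vee0\quad\text{and}\quad\Delta\xi\ge(\Delta\zeta)\vee0
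\]
on every interval. Summing over partitions gives (b), and the trivial partition leads from (b) back to (a).

Proposition \ref{prop-copula} shows that (a) implies (c). Now assume (c). By \eqref{eq-def} we have $C_\psi\le\kappa$, and both functions equal $\delta$ on the track. For $s<t$ the increments over $[s,t]$ therefore satisfy
\begin{gather*}
0\le C_\psi(t,\varphi(s))-\delta(s)\le\Delta\psi\le\delta(t)-C_\psi(s,\varphi(t))\le t-s,\\
0\le C_\psi(s,\varphi(t))-\delta(s)\le\Delta(\eta\circ\varphi)\le\delta(t)-C_\psi(t,\varphi(s))\le\Delta\varphi.
\end{gather*}
This is (a).
\end{proof}

For a general track, eligibility of $\psi$ does not make $C_\psi$ undominated.

\begin{example}
Let $\varphi(t)=\delta(t)=t^2$, so that $M\in\cC$. The function $\psi(x)=x^2/2$ is eligible, with $\eta(y)=y/2$. But $C_\psi(\frac12,\frac12)=\frac38$, so $C_\psi\le M$ and $C_\psi\neq M$.
\end{example}

The missing condition concerns the sets
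\[
A=\{t\mid\delta(t)=t\},\qquad B=\{t\mid\delta(t)=\varphi(t)\}.
\]
Let $\cE^*$ consist of those $\psi\in\cE$ for which
\[
\psi'=1\ \text{ a.e.\ on } A\setminus B\qquad\text{and}\qquad\psi'=0\ \text{ a.e.\ on } B\setminus A,
\]
with respect to Lebesgue measure. For the identity track we have $A=B$ and $\cE^*=\cE$. When $A\cap B$ is a null set, Ouyang and Zhang \cite[Propositions 4 and 5]{OuZh} use this condition, stated in terms of measures, to construct copulas with no mass on the track.

\begin{theorem}\label{thm-track}
Let $\varphi$ be any track function. The undominated copulas in $\cC$ are exactly the functions $C_\psi$ with $\psi\in\cE^*$. If $\psi\in\cE^*$ and $D\in\cC$ exceeds $C_\psi$ at some point, then there are $u\ne v$ with
\[
D(u,\varphi(v))>C_\psi(u,\varphi(v))\quad\text{and}\quad D(v,\varphi(u))<C_\psi(v,\varphi(u)).
\]
\end{theorem}

\begin{proof}
We begin with the last assertion, which implies that $C_\psi$ is undominated for $\psi\in\cE^*$. Suppose that $D(x,\varphi(y))>C_\psi(x,\varphi(y))$, and put $F(s,t)=(D-\kappa)(s,\varphi(t))$. As before, $F$ is $2$-increasing and zero on the diagonal, $F(x,y)>0$, and $\kappa(x,\varphi(y))<x\wedge\varphi(y)$. The function $G=F(\cdot,y)$ is Lipschitz, with $G(x)>0=G(y)$ and $-\psi'\le G'\le1-\psi'$ a.e. Thus $G'\le0$ a.e.\ on $A\setminus B$ and $G'\ge0$ a.e.\ on $B\setminus A$.

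\textbf{Case 1: $x<y$.} For $t\in[x,y]$ we have $\delta(t)\le\kappa(x,\varphi(y))+t-x<t$, so this interval misses $A$. Since $G'<0$ on a subset of positive measure, there is $u\in(x,y)\setminus(A\cup B)$ with $G'(u)<0$.

\textbf{Case 2: $y<x$.} For $t\in[y,x]$ we have $\delta(t)\le\kappa(x,\varphi(y))+\varphi(t)-\varphi(y)<\varphi(t)$, so this interval misses $B$. Since $G'>0$ on a subset of positive measure, there is $u\in(y,x)\setminus(A\cup B)$ with $G'(u)>0$.

In either case take $v$ strictly between $u$ and $y$, so close to $u$ that $G(v)<G(u)$. The function $t\mapsto F(v,t)-F(u,t)$ is increasing in Case 1 and decreasing in Case 2. Its values at $t=u,v,y$ give
\[
F(v,u)\le-F(u,v)\le G(v)-G(u)<0.
\]
As $u\notin A\cup B$, we have $\kappa<M$, and hence $C_\psi=\kappa$, in a neighbourhood of $(u,\varphi(u))$. For $v$ close enough to $u$, this neighbourhood contains $(u,\varphi(v))$ and $(v,\varphi(u))$. The assertion follows.

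It remains to show that $\psi$ in Proposition \ref{prop-above} can be chosen in $\cE^*$. In its proof take
\[
L=\{Y<\varphi(X)\}\cup\{Y=\varphi(X),\ X\in A\}.
\]
The section $\delta$ of a copula is continuous, so $A$ and $B$ are closed. Both contain $0$ and $1$. For rational $q\in[0,1]$ put $a=\max(A\cap[0,q])$ and $b=\min(B\cap[q,1])$. Then
\begin{align*}
P(X\in A,\ X\le q,\ Y>\varphi(q))&\le P(X\le a,\ Y>\varphi(a))=a-\delta(a)=0,\\
P(X\in B,\ X\ge q,\ Y\le\varphi(q))&\le P(X\ge b,\ Y\le\varphi(b))=\varphi(b)-\delta(b)=0.
\end{align*}
Taking the union over $q$, we see that almost surely $X\in A$ implies $Y\le\varphi(X)$, and $X\in B$ implies $Y\ge\varphi(X)$. Up to null sets, $L$ therefore contains $\{X\in A\}$ and is disjoint from $\{X\in B\setminus A\}$. Since $\int_S\psi'(t)\,dt=P(L\cap\{X\in S\})$ for every Borel set $S\subseteq[0,1]$, we get $\psi'=1$ a.e.\ on $A$ and $\psi'=0$ a.e.\ on $B\setminus A$.
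\end{proof}

Both mirror arguments use that $D$ is $2$-increasing. They do not answer the question, raised at the end of \cite{OmSk}, whether splices of the copulas $C_\psi$ are undominated among quasi-copulas.

\begin{thebibliography}{00}

\bibitem{Bert} S.\ Bertino, \emph{On dissimilarity between cyclic permutations}, Metron \textbf{35} (1977), 53--88.

\bibitem{DuMePaSe} F.\ Durante, R.\ Mesiar, P.\ L.\ Papini, C.\ Sempi, \emph{2-Increasing binary aggregation operators}, Information Sciences \textbf{177} (2007), 111--129.

\bibitem{FrNe} G.\ A.\ Fredricks, R.\ B.\ Nelsen, \emph{Copulas constructed from diagonal sections}, in: Distributions with Given Marginals and Moment Problems, Kluwer, Dordrecht, 1997, 129--136.

\bibitem{FrNe1} G.\ A.\ Fredricks, R.\ B.\ Nelsen, \emph{The Bertino family of copulas}, in: Distributions with Given Marginals and Statistical Modelling, Kluwer, Dordrecht, 2002, 81--91.

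\bibitem{KoBuMoSt} D.\ Kokol Bukov\v{s}ek, B.\ Moj\v{s}kerc, N.\ Stopar, \emph{Exact upper bound for copulas with a given diagonal section}, Fuzzy Sets and Systems \textbf{480} (2024), 108865.

\bibitem{Nels} R.\ B.\ Nelsen, An Introduction to Copulas, 2nd edition, Springer, New York, 2006.

\bibitem{OmSk} M.\ Omladi\v{c}, D.\ \v{S}kulj, \emph{A complete characterization of maximal copulas with given track section}, arXiv:2512.12257.

\bibitem{OuSuZh} Y.\ Ouyang, Y.\ Sun, H.-P.\ Zhang, \emph{On the pointwise supremum of the set of copulas with a given curvilinear section}, arXiv:2412.20629.

\bibitem{OuZh} Y.\ Ouyang, H.-P.\ Zhang, \emph{On the existence of absolutely continuous copulas with a given curvilinear section}, arXiv:2612.42511.

\bibitem{Skla} A.\ Sklar, \emph{Fonctions de r\'epartition \`a $n$ dimensions et leurs marges}, Publ.\ Inst.\ Stat.\ Univ.\ Paris \textbf{8} (1959), 229--231.

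\end{thebibliography}
\end{document}
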